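\documentclass[aps,prx,onecolumn,notitlepage,longbibliography]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtr}{d_{\mathrm{tr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Learning quantum processes without input control by a single measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fanizza, Quek and Rosati proved that a process with a random classical input and a quantum output can be learned agnostically whenever the covering numbers of the concept class grow slowly enough. Their proof goes through gentle sequential measurements, threshold search and shadow tomography. We give a short, self-contained proof that uses none of these. The learner applies one explicit measurement to the whole sample, and one operator inequality bounds the probability of each bad outcome. The same measurement serves projector-valued and state-valued classes. It recovers the original sample bound in the first case. In the second it removes the dependence on the dimension and lowers the dependence on the accuracy from $\eps^{-5}$ to $\eps^{-2}$.
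\end{abstract}

\maketitle

\section{Introduction}

An observer of a natural process can often record the conditions under which it ran, but cannot reproduce them. If the output is quantum, the data are then single copies of many different states. Choosing a model for such data looks difficult, because testing one model disturbs the states needed to test the next.

Fanizza, Quek and Rosati~\cite{FQR} showed that a near-optimal model can nevertheless be found, by carefully controlling this disturbance. In this work we prove their main theorem by testing all the models at once, so that no post-measurement state has to be analyzed.

\subsection{Setting: learning from single copies at random inputs}

We use the model of Ref.~\cite{FQR}. An unknown function $\rho$ assigns a state on $\mathbb{C}^d$ to each point of a set $\X$. The learner receives $S=(x_i,\rho(x_i))_{i=1}^n$, where the $x_i$ are drawn independently from an unknown distribution $\mathcal{D}$. It must choose a hypothesis $h$ from a known class $\C$ of operator-valued functions on $\X$. No relation between $\rho$ and $\C$ is assumed. The true and empirical risks are
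\begin{equation}
R(h)=\mathbb{E}_{x\sim\mathcal{D}}\,L(h(x),\rho(x)),\qquad
\hat R(h)=\frac1n\sum_{i=1}^n L(h(x_i),\rho(x_i)).
\end{equation}
There are two cases, each with its own loss $L$, Schatten index $q$ and approximation factor $\eta$.
\begin{itemize}
\item \textbf{Projectors:} each $h(x)$ is a projector, $L(\Pi,\rho)=1-\Tr[\rho\Pi]$, $q=\infty$ and $\eta=1$.
\item \textbf{States:} each $h(x)$ is a state, $L(\sigma,\rho)=\dtr(\sigma,\rho)=\frac12\|\sigma-\rho\|_1$, $q=1$ and $\eta=3$.
\end{itemize}

\begin{defn}[Covering number]
A subset $\mathcal{N}\subseteq\C$ is an $\eps$-net on $(x_1,\dots,x_n)$ if every $h\in\C$ has some $h'\in\mathcal{N}$ with $\frac1n\sum_i\|h(x_i)-h'(x_i)\|_q\le\eps$. We write $\gamma_{1,q}(n,\eps,\C)$ for the size of a smallest $\eps$-net, maximized over $\X^n$.
\end{defn}

\subsection{Results}

Throughout, $0<\eps\le1$ and $0<\delta<1$, and logarithms are natural.

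\subsubsection{Quantum empirical risk minimization}

The first two theorems concern $m$ hypotheses and one copy of an arbitrary unknown product state $\varrho=\rho_1\otimes\dots\otimes\rho_n$.

\begin{theorem}[Empirical risk minimization for projectors]\label{thm:proj}
Let $\Pi_c(i)$, for $c\in[m]$ and $i\in[n]$, be known projectors, and put $\mu_c=\frac1n\sum_i\Tr[\rho_i\Pi_c(i)]$. There is a measurement on $\varrho$ whose outcome $(c^*,\hat\mu)$ satisfies
\begin{equation}\label{eq:proj}
\Pr\Big(|\hat\mu-\max_c\mu_c|\ge\eps\ \text{ or }\ |\hat\mu-\mu_{c^*}|\ge\eps\Big)\le\frac{12m^2}{\eps}\,e^{-\eps\sqrt n/12}.
\end{equation}
This is at most $\delta$ once $n\ge144\,\eps^{-2}\log^2\!\big(12m^2/(\eps\delta)\big)$.
\end{theorem}

\begin{theorem}[Empirical risk minimization for states]\label{thm:states}
Let $\sigma_k(i)$, for $k\in[m]$ and $i\in[n]$, be known states, and put $r_k=\frac1n\sum_i\dtr(\sigma_k(i),\rho_i)$. There is a measurement on $\varrho$ whose outcome $k^*$ satisfies
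\begin{equation}\label{eq:states}
\Pr\Big(r_{k^*}\ge3\min_k r_k+\eps\Big)\le3m^2e^{-\eps\sqrt n/6}.
\end{equation}
This is at most $\delta$ once $n\ge36\,\eps^{-2}\log^2(3m^2/\delta)$.
\end{theorem}

These imply Theorems~1 and~3 of Ref.~\cite{FQR}. The sample bounds there are $\tilde O(\Lambda/\eps^2)$ and $\tilde O(\Lambda\log d/\eps^5)$ respectively, where $\Lambda=\log\frac1\delta\,\max(\log\frac m\delta,\log^2(em))$.

\subsubsection{Learning via empirical risk minimization}

The main theorem of Ref.~\cite{FQR} is its Theorem~4. We prove it with the measurements above as the risk minimizers, and with an explicit error bound.

\begin{theorem}[Learning quantum processes]\label{thm:main}
Let $\C$ be projector-valued or state-valued. Let $\mathcal{A}$ be the learner that takes a smallest $\eps$-net on $(x_1,\dots,x_n)$ and selects one of its members by the measurement of Theorem~\ref{thm:proj} or~\ref{thm:states}, respectively. For all $\mathcal{D}$ and $\rho$,
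\begin{equation}\label{eq:goal}
R(\mathcal{A}(S))-\eta\inf_{h\in\C}R(h)<(2\eta+3)\,\eps,
\end{equation}
except with probability at most
\begin{equation}\label{eq:perr}
\frac{12}{\eps}\,\gamma_{1,q}(n,\eps,\C)^2\,e^{-\eps\sqrt n/12}+4\,\gamma_{1,q}(2n,\eps/8,\C)\,e^{-n\eps^2/32}.
\end{equation}
In particular, if
\begin{equation}\label{eq:growth}
\lim_{n\to\infty}\frac{\log^2\gamma_{1,q}(n,\eps,\C)}{n}=0\qquad\text{for every }\eps>0,
\end{equation}
then \eqref{eq:goal} holds with probability greater than $1-\delta$ for all sufficiently large $n$.
\end{theorem}

Ref.~\cite{FQR} also estimates all the risks simultaneously, and relies on this to handle state-valued classes. Our proof does not need that step. For completeness, Appendix~\ref{app:est} derives those results from our measurement as well.

\subsection{Related work}

The proof in Ref.~\cite{FQR} extends the threshold search of B\u{a}descu and O'Donnell~\cite{BO} to non-identical states. It combines a $\chi^2$-stability theorem for noisy Poisson binomial variables with damage bounds for sequential measurements, and obtains a search that succeeds with probability $0.03$. This search is repeated and checked on batches sampled without replacement. It is placed inside a binary search for projectors, and inside a version of Aaronson's shadow tomography~\cite{Aaronson} for states.

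Other tools are available for identical copies. Ref.~\cite{BO} gives dimension-free hypothesis selection with $\tilde O(\eps^{-2}\log^3m)$ copies and factor $3.01$. Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} track damage through an excitation decomposition, and lower the cost of threshold search from $\log^2m$ to $\log m$. Jeronimo, Huang and Liu~\cite{JHL}, and Grewal, Pelecanos, Spilecki, Tang and Wright~\cite{GPSTW}, perform shadow tomography with $O(\eps^{-2}\log m\log(m/\delta))$ copies; Li~\cite{Li} gives a polynomial-time algorithm with more logarithms. Applied to classical-quantum states, such theorems offer another route to learnability. The work then lies in their proofs, which in Refs.~\cite{JHL,GPSTW} analyze pretty good measurements, boost them over a prior, and invoke a minimax theorem. We use none of these results.

The closest precedent for our measurement is the \emph{blended measurement} of Bene Watts and Bostanci~\cite{BB}. Our Eq.~\eqref{eq:povm} is the continuous-time limit of repeating a blended measurement until it accepts. They analyze such repetitions by gentle-measurement arguments and obtain threshold search with constant success probability. Our weights are modeled on the exponential mechanism of McSherry and Talwar~\cite{MT}, and exponential noise at the scale $\sqrt n$ is familiar from Refs.~\cite{AR,BO}. The reduction from trace distance to expectation values is Yatracos's minimum-distance method~\cite{Yatracos}, in the form given by Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS}, with Helstrom projectors as in Refs.~\cite{BO,FQR}.

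To our knowledge, the new ingredient is the operator inequality of Lemma~\ref{lem:bound}, together with its derivation from Lemma~\ref{lem:three}.

\subsection{Learning algorithm: technical overview}

Both minimization tasks have the following form: each candidate $k$ faces several tests $j$, with unknown means $\mu_{kj}$, and we want a candidate for which $\max_j\mu_{kj}$ is nearly minimal. Let $E_{kj}$ be the exponential of $\lambda$ times the empirical total of test $j$ on candidate $k$, and let $T_k=\sum_jE_{kj}$. If these were numbers, we could choose $k$ with probability proportional to $1/T_k$. For any other candidate $l$ and any test $j$, this probability satisfies
\begin{equation}\label{eq:classical}
\frac{T_k^{-1}}{\sum_uT_u^{-1}}\le\frac{T_l}{E_{kj}}.
\end{equation}
The right side is a sum of products over the samples. Its mean is therefore easy to compute, and is exponentially small when $l$ is much better than $k$ and $j$ is the worst test for $k$.

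For operators, we define the quotient on the left by a Lyapunov equation. At $\lambda\sim n^{-1/2}$ the exponentials commute well enough that any product of three has a positive Hermitian part. This fact alone preserves \eqref{eq:classical} up to a factor of two (Section~\ref{sec:select}). Theorems~\ref{thm:proj} and~\ref{thm:states} are two choices of tests (Section~\ref{sec:erm}), and Theorem~\ref{thm:main} follows by classical uniform convergence (Section~\ref{sec:learn}).

\subsection{Outlook}

The restriction $\lambda\lesssim n^{-1/2}$ is the source of the squared logarithm in our bounds, which we do not claim to be optimal. As in Ref.~\cite{FQR}, we count samples and not running time. It would be interesting to know whether an equally short argument reaches the classical rate $\eps^{-2}\log(m/\delta)$.

\section{Preliminaries}

\subsection{Notation and matrix facts}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the operator norm, and $\{A,B\}=AB+BA$. Inequalities between Hermitian operators refer to the positive semidefinite order. Recall that $A\ge B>0$ implies $A^{-1}\le B^{-1}$. For states $\sigma,\rho$ and a projector $A$ we have $|\Tr[(\sigma-\rho)A]|\le\dtr(\sigma,\rho)$, and $\Tr[(\sigma-\rho)A]=\dtr(\sigma,\rho)$ when $A$ projects onto the positive part of $\sigma-\rho$.

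We need two further facts. If $\|a_1\|,\dots,\|a_s\|\le1$ and $0\le s\lambda\le1$, multiplying out the power series gives
\begin{equation}\label{eq:taylor}
\big\|e^{\lambda a_1}\cdots e^{\lambda a_s}-\one-\lambda(a_1+\dots+a_s)\big\|\le e^{s\lambda}-1-s\lambda\le s^2\lambda^2.
\end{equation}
If $W>0$, integrating the derivative of $e^{-tW}Ye^{-tW}$ gives Lyapunov's formula
\begin{equation}\label{eq:lyap}
Y=\int_0^\infty e^{-tW}\{W,Y\}\,e^{-tW}\,dt\qquad\text{for every operator }Y.
\end{equation}

\subsection{Uniform convergence}

Both losses take values in $[0,1]$ and satisfy
\begin{equation}\label{eq:lip}
|L(A,\rho)-L(B,\rho)|\le\|A-B\|_q.
\end{equation}
The next lemma is therefore an instance of the textbook symmetrization bound~\cite{AB}. We include its proof, under the usual measurability conventions.

\begin{lemma}[Uniform convergence]\label{lem:unif}
$\Pr\big(\sup_{h\in\C}|R(h)-\hat R(h)|>\eps\big)\le4\,\gamma_{1,q}(2n,\eps/8,\C)\,e^{-n\eps^2/32}$.
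\end{lemma}

\begin{proof}
The bound is trivial unless $n\eps^2\ge2$. Let $\hat R'$ be the empirical risk on independent inputs $x_1',\dots,x_n'$. For fixed $h$, Chebyshev's inequality gives $|R(h)-\hat R'(h)|\le\eps/2$ with probability at least $1/2$. Hence the probability in question is at most $2\Pr(\sup_h|\hat R(h)-\hat R'(h)|>\eps/2)$.

Condition on the unordered pairs formed by $x_i$ and $x_i'$, and fix a smallest $\eps/8$-net on these $2n$ points. By \eqref{eq:lip}, moving $h$ to its nearest net point changes $\hat R(h)-\hat R'(h)$ by at most $\eps/4$. At a net point this difference is an average of $n$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality, its modulus exceeds $\eps/4$ with probability at most $2e^{-n\eps^2/32}$. A union bound over the net finishes the proof.
\end{proof}

\section{Selection for non-identical states}\label{sec:select}

Let $K$ be a finite set of candidates and $J$ a finite set of tests. For $k\in K$, $j\in J$ and $i\in[n]$, let $O_{kj}(i)$ be a known Hermitian operator on $\mathbb{C}^d$ of norm at most $1$. A product state $\varrho=\rho_1\otimes\dots\otimes\rho_n$ determines the means and scores
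\begin{equation}
\mu_{kj}=\frac1n\sum_{i=1}^n\Tr[\rho_iO_{kj}(i)],\qquad v_k=\max_{j\in J}\mu_{kj}.
\end{equation}

\begin{lemma}[Selection]\label{lem:select}
There is a POVM $(M_k)_{k\in K}$, depending only on the operators $O_{kj}(i)$, whose outcome $k^*$ on any product state satisfies
\begin{equation}
\Pr\Big(v_{k^*}\ge\min_kv_k+\eps\Big)\le3|K||J|\,e^{-\eps\sqrt n/6}.
\end{equation}
\end{lemma}

\textbf{The measurement.} Set $\lambda=1/(6\sqrt n)$ and
\begin{equation}
E_{kj}=\bigotimes_{i=1}^ne^{\lambda O_{kj}(i)},\qquad T_k=\sum_{j\in J}E_{kj},\qquad W=\sum_{k\in K}T_k^{-1}.
\end{equation}
All these operators are positive definite. Define
\begin{equation}\label{eq:povm}
M_k=2\int_0^\infty e^{-tW}\,T_k^{-1}\,e^{-tW}\,dt.
\end{equation}
Then $M_k\ge0$, and $\sum_kM_k=\one$ by \eqref{eq:lyap} with $Y=\one$.

To analyze this POVM, call an operator a \emph{tilt} if it equals $\bigotimes_{i=1}^ne^{\lambda a_i}$ for Hermitian $a_i$ of norm at most $1$. Both $E_{kj}$ and $E_{kj}^{-1}$ are tilts.

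\begin{lemma}[Products of three tilts]\label{lem:three}
If $E$, $F$ and $G$ are sums of tilts, then $EFG+GFE\ge0$.
\end{lemma}

\begin{proof}
By linearity in each factor, we may assume that $E,F,G$ are tilts, so that $EFG=\bigotimes_ie^{\lambda a_i}e^{\lambda b_i}e^{\lambda c_i}$. The Hermitian operator $p_i=\one+\lambda(a_i+b_i+c_i)$ is at least $\frac12\one$, since $\lambda\le\frac16$. By \eqref{eq:taylor},
\begin{equation}
e^{\lambda a_i}e^{\lambda b_i}e^{\lambda c_i}=p_i^{1/2}(\one+z_i)\,p_i^{1/2}\qquad\text{with}\qquad\|z_i\|\le2\cdot9\lambda^2=\frac1{2n}.
\end{equation}
Taking the tensor product gives $EFG=P^{1/2}(\one+Z)P^{1/2}$, where $P=\bigotimes_ip_i$ and $\|Z\|\le(1+\frac1{2n})^n-1\le\sqrt e-1<1$. Adding the adjoint, we get $EFG+GFE=P^{1/2}(2\cdot\one+Z+Z^\dagger)P^{1/2}\ge0$.
\end{proof}

This yields the operator version of \eqref{eq:classical}.

\begin{lemma}[Bound on each outcome]\label{lem:bound}
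For all $k,l\in K$ and $j\in J$, we have $M_k\le\{T_l,E_{kj}^{-1}\}$.
\end{lemma}

\begin{proof}
Put $B=E_{kj}^{-1}$ and $Y=\{T_l,B\}$. For every $u\in K$,
\begin{equation}
T_u\{T_u^{-1},Y\}T_u=\{T_u,Y\}=(T_uT_lB+BT_lT_u)+(T_uBT_l+T_lBT_u).
\end{equation}
Both terms in parentheses are positive semidefinite by Lemma~\ref{lem:three}, and for $u=l$ the second equals $2T_lBT_l$. Thus $\{T_u^{-1},Y\}\ge0$ for every $u$, and $\{T_l^{-1},Y\}\ge2B$. Summing over $u$ and using $T_k\ge E_{kj}$, we obtain
\begin{equation}
\{W,Y\}\ge2B\ge2T_k^{-1}.
\end{equation}
Inserting this in \eqref{eq:lyap} and comparing with \eqref{eq:povm} gives $Y\ge M_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For Hermitian $a,b$ of norm at most $1$, the number $1+\lambda\Tr[\rho_i(a-b)]$ is positive, so \eqref{eq:taylor} gives
\begin{equation}
\big|\Tr[\rho_ie^{\lambda a}e^{-\lambda b}]\big|\le1+\lambda\Tr[\rho_i(a-b)]+4\lambda^2\le e^{\lambda\Tr[\rho_i(a-b)]+4\lambda^2}.
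\end{equation}
Let $l$ be a candidate of minimal score. Given $k$, choose $j$ with $\mu_{kj}=v_k$. We apply Lemma~\ref{lem:bound} and then multiply the last estimate over the $n$ tensor factors:
\begin{equation}
\Tr[\varrho M_k]\le2\sum_{j'\in J}\big|\Tr[\varrho\,E_{lj'}E_{kj}^{-1}]\big|
\le2\sum_{j'\in J}e^{\lambda n(\mu_{lj'}-\mu_{kj})+4n\lambda^2}
\le3|J|\,e^{-(v_k-v_l)\sqrt n/6}.
\end{equation}
The last step uses $\mu_{lj'}\le v_l$ and $2e^{4n\lambda^2}=2e^{1/9}<3$. Summing over the candidates with $v_k\ge v_l+\eps$ proves the lemma.
\end{proof}

\section{Quantum empirical risk minimization}\label{sec:erm}

\subsection{Projector-valued functions}

To obtain the estimate $\hat\mu$ from the same measurement, we make it part of the candidate.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Divide $[0,1]$ into $\lceil1/\eps\rceil\le2/\eps$ equal intervals, and let $\Theta$ be the set of their midpoints. Take $K=[m]\times\Theta$ and $J=\{0,1,\dots,m\}$. For $k=(c,\theta)$ set
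\begin{equation}
O_{k0}(i)=\theta\one-\Pi_c(i),\qquad O_{kj}(i)=\Pi_j(i)-\theta\one\quad(j\in[m]).
\end{equation}
These operators have norm at most $1$. With $\mu_{\max}=\max_c\mu_c$, the score of $(c,\theta)$ is $\max(\theta-\mu_c,\ \mu_{\max}-\theta)$. A maximizing $c$, paired with the midpoint nearest to $\mu_{\max}$, has score at most $\eps/2$.

Apply Lemma~\ref{lem:select} with accuracy $\eps/2$, noting that $3|K||J|\le12m^2/\eps$. Except with the probability in \eqref{eq:proj}, the outcome $(c^*,\hat\mu)$ has score less than $\eps$. This means that
\begin{equation}
\hat\mu-\eps<\mu_{c^*}\le\mu_{\max}<\hat\mu+\eps,
\end{equation}
as required.
\end{proof}

\subsection{State-valued functions}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Take $K=J=[m]$. Let $A_{kj}(i)$ project onto the positive part of $\sigma_k(i)-\sigma_j(i)$, and set
\begin{equation}
O_{kj}(i)=\Tr[\sigma_k(i)A_{kj}(i)]\,\one-A_{kj}(i),
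\end{equation}
which has norm at most $1$. Suppressing the index $i$, its expectation is $\Tr[(\sigma_k-\rho)A_{kj}]\le\dtr(\sigma_k,\rho)$. By the triangle inequality we also have
\begin{equation}
\Tr[(\sigma_k-\rho)A_{kj}]=\dtr(\sigma_k,\sigma_j)+\Tr[(\sigma_j-\rho)A_{kj}]\ge\dtr(\sigma_k,\rho)-2\dtr(\sigma_j,\rho).
\end{equation}
Average over $i$ and maximize over $j$. With $r_{\min}=\min_jr_j$, this gives
\begin{equation}
r_k-2r_{\min}\le v_k\le r_k.
\end{equation}
By Lemma~\ref{lem:select}, except with the probability in \eqref{eq:states}, we have $v_{k^*}<\min_kv_k+\eps\le r_{\min}+\eps$. Then $r_{k^*}<3r_{\min}+\eps$.
\end{proof}

\section{Statistical learning for classical-quantum processes}\label{sec:learn}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $x_1,\dots,x_n$. The quantum data form the product state $\bigotimes_i\rho(x_i)$, and the net $\mathcal{N}$ has $m\le\gamma_{1,q}(n,\eps,\C)$ members. The bound \eqref{eq:states} is smaller than the bound \eqref{eq:proj}. So in both cases the output $h^*=\mathcal{A}(S)$ satisfies
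\begin{equation}
\hat R(h^*)<\eta\min_{h'\in\mathcal{N}}\hat R(h')+2\eps,
\end{equation}
except with probability at most the first term of \eqref{eq:perr}. By Lemma~\ref{lem:unif}, $|R-\hat R|\le\eps$ on all of $\C$, except with probability at most the second term.

Suppose that both events hold. For every $h\in\C$, the net property and \eqref{eq:lip} give $\min_{\mathcal{N}}\hat R\le\hat R(h)+\eps\le R(h)+2\eps$. Therefore
\begin{equation}
R(h^*)\le\hat R(h^*)+\eps<\eta\Big(\inf_{h\in\C}R(h)+2\eps\Big)+3\eps,
\end{equation}
which is \eqref{eq:goal}. Under \eqref{eq:growth}, both covering numbers in \eqref{eq:perr} are $e^{o(\sqrt n)}$, so both terms tend to zero.
\end{proof}

\appendix

\section{Risk estimation}\label{app:est}

This appendix is not used above. It recovers the estimation results of Ref.~\cite{FQR}, its Theorems~2 and~5, by inserting Lemma~\ref{lem:select} into the known reduction from shadow tomography to online learning~\cite{Aaronson,ACHKN,BO}. The random batches are as in Ref.~\cite{FQR}. We quote two standard facts.
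\begin{itemize}
\item \emph{Sampling without replacement}~\cite{Hoeffding}. The mean of $b$ entries drawn without replacement from a list of numbers in $[0,1]$ differs from the mean of the list by more than $\tau$ with probability at most $2e^{-2b\tau^2}$.
\item \emph{Matrix multiplicative weights}~\cite{AK}. Let $X_1,\dots,X_N$ be Hermitian operators on $\mathbb{C}^d$ of norm at most $1$, let $0<\beta\le1$, and let $\omega_t$ be the state proportional to $\exp(-\beta\sum_{s<t}X_s)$. Then $\sum_t\Tr[(\omega_t-\rho)X_t]\le\beta N+(\log d)/\beta$ for every state $\rho$.
\end{itemize}

\begin{theorem}[Empirical risk estimation]\label{thm:est}
In the setting of Theorem~\ref{thm:proj}, with $d\ge2$, put $N=\lceil16\eps^{-2}\log d\rceil$ and $b=\lfloor n/N\rfloor$. All the $\mu_c$ can be estimated to within $\eps$, except with probability at most $mN(2e^{-b\eps^2/32}+6e^{-\eps\sqrt b/48})$. This is at most $\delta$ for some $n=O\big(\eps^{-4}\log d\,\log^2(mN/\delta)\big)$.
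\end{theorem}

\begin{proof}
Draw $N$ disjoint uniformly random batches of $b$ indices. Except with probability $2mNe^{-b\eps^2/32}$, the mean of $\Tr[\rho_i\Pi_c(i)]$ over each batch is within $\eps/8$ of $\mu_c$ for every $c$. Fix such batches, and let $O_k(\cdot)$, $k\in[2m]$, run over the lists $\pm\Pi_c(\cdot)$.

In round $t$, having selected $k_1,\dots,k_{t-1}$, form the known states $\omega_{t,i}\propto\exp(-\frac\eps4\sum_{s<t}O_{k_s}(i))$. Define the predictions and their errors by
\begin{equation}
w_{t,k}=\frac1n\sum_{i=1}^n\Tr[\omega_{t,i}O_k(i)],\qquad g_{t,k}=\frac1n\sum_{i=1}^n\Tr[(\omega_{t,i}-\rho_i)O_k(i)].
\end{equation}
Select $k_t$ by applying Lemma~\ref{lem:select} to batch $t$, with accuracy $\eps/8$ and the single test $\frac12(O_k(i)-w_{t,k}\one)$ for candidate $k$. The score of $k$ is within $\eps/16$ of $-g_{t,k}/2$. Hence $g_{t,k}\le g_{t,k_t}+\eps/2$ for all $k$, except with probability $6me^{-\eps\sqrt b/48}$.

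The multiplicative weights bound, applied for each $i$ and averaged, gives $\frac1N\sum_tg_{t,k_t}\le\eps/2$. If no round fails, it follows that $\frac1N\sum_tg_{t,k}\le\eps$ for all $k$. Since both signs occur among the lists, the averages $\frac1N\sum_tw_{t,k}$ are the required estimates.
\end{proof}

Finally, let $\C$ be a projector-valued class satisfying \eqref{eq:growth}. Apply Theorem~\ref{thm:est} to a smallest $\eps$-net on the inputs, and assign to each $h\in\C$ the estimated risk of its nearest net point. By \eqref{eq:lip} and Lemma~\ref{lem:unif}, all true risks are then estimated to within $3\eps$. The failure probability tends to zero, because $N$ is fixed and $\log m=o(\sqrt n)$.

\end{document}
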